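# Worst-Case Reconstruction of Monotone Multilinear Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Given blackbox access to a polynomial $f$ computed by a small monotone multilinear circuit, we want a succinct approximation to $f$. We study this problem in the worst case. The depth, fan-in and weights are arbitrary, and different product gates may partition the variables in incompatible ways.

Suppose we have a polynomial-size list that includes the variable set of every gate. We then find, in quasipolynomial time, a multilinear formula whose coefficients are within relative $\ell_1$ distance $\varepsilon$ of those of $f$. For grammars the list of all intervals suffices, so every probabilistic context-free grammar can be learned in quasipolynomial time from marginal queries. With no list at all, we learn every $[0,1]$-valued function that has such a circuit in time $2^{\tilde O(\sqrt n)}$, using membership queries under the uniform distribution. This includes all polynomial-size read-once branching programs.

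The proof turns the discrepancy argument behind monotone lower bounds into a recursive regression procedure, which never has to identify a gate of the hidden circuit.

## 1 Introduction

A reconstruction algorithm evaluates a hidden polynomial at points of its choice and must produce a short representation of it. Gupta, Kayal and Lokam [GKL11] gave such an algorithm for *random* multilinear formulas whose sum gates, above the bottom layer, have fan-in two. The difficulty in their model is that the summands of a gate split the variables differently, so no single partial derivative matrix exposes the computation. They use randomness to separate the summands. They also advance a general thesis: the properties that give lower bounds for a model should give learning algorithms for it.

Worst-case algorithms have mostly avoided this difficulty. Some assume a single known variable order, as for multiplicity automata [BBB+00, KS06], ordered decision diagrams [GG95] and hidden Markov models [KKMZ23, LM25]. Others assume small depth and constant top fan-in [BSV20, PSV24]. The framework of [GKS20] handles large sums under non-degeneracy conditions. For general context-free grammars, the algorithm of [Sak90] needs queries about derivation trees. We know of no subexponential algorithm that learns arbitrary probabilistic grammars from queries about strings. We also know of none for polynomial-size read-once branching programs, whose variable order is unknown and may depend on the input.

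This paper treats *monotone multilinear circuits*, known in machine learning as sum-product networks [PD11, MM14]. The class contains both of these models. We give two worst-case algorithms.

* The first runs in quasipolynomial time and approximates the whole coefficient vector. It needs a list of candidate variable sets, but it is told nothing about which sets are used or how the gates are wired.
* The second needs only a size bound. It runs in subexponential time and measures error under the uniform distribution.

Both algorithms are approximate, and we do not obtain quasipolynomial time without the list. Section 2 explains why exact reconstruction would remove the monotonicity restriction altogether. Queries also appear necessary, since learning these distributions from samples alone is as hard as learning noisy parities [KMR+94].

Our results support the thesis of [GKL11]. Raz and Yehudayoff [RY11] prove monotone lower bounds by writing a circuit as a short sum of products and showing that no product correlates with a function of small discrepancy. We use the contrapositive: if the error of a hypothesis correlates with the circuit, then it correlates with a product.

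Several ingredients are borrowed. The depth reduction is that of [VSBR83, RY08]. The regression loop is an energy increment argument in the style of [FK99]. Keeping a small explicit subspace at each node of *one* tree is the idea of hierarchical SVD [Gra10] and of agnostic learning of matrix product states [BBK+25]. Predicting from a grid of queries, one block at a time, appears in recent work on DNFs [DNF26]. Our contribution is a recursion that handles exponentially many incompatible trees at once, under non-product measures.

## 2 Definitions and Main Results

Let $n\ge2$ and let $\Sigma$ be an alphabet of size $q\ge 2$. The variables are $x_{i,a}$ for $i\in[n]$ and $a\in\Sigma$. A polynomial with **scope** $S\subseteq[n]$ is a real linear combination of the monomials $\prod_{i\in S}x_{i,y_i}$, for $y\in\Sigma^S$. We identify it with its coefficient function $p:\Sigma^S\to\mathbb R$ and write $\|p\|_1=\sum_y|p(y)|$.

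The **marginal** $p_A$ is obtained by summing out the coordinates outside $A$. Each value of a marginal is one evaluation of the polynomial at a 0-1 point.

**Definition 2.1 (Monotone multilinear circuits).** *A leaf $x_{i,a}$ has scope $\{i\}$. A sum gate computes a nonnegative linear combination of inputs that have the same scope. A product gate multiplies two inputs with disjoint scopes, and its scope is their union. The size is the number of gates.*

A monotone circuit for an ordinary multilinear polynomial can be put in this form with $\Sigma=\{0,1\}$. Replace $x_i$ by $x_{i,1}$. Then pad the output, and each input to a sum gate, with the missing variables $x_{i,0}$ in increasing order. The size and the list of possible scopes grow polynomially, and interpolation gives a blackbox for the new polynomial.

Running times count queries, arithmetic operations (including square roots), comparisons and random draws. Throughout, $0<\varepsilon<1$.

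**Theorem 2.2.** *There is a randomized algorithm with the following guarantee. It is given $s$, $\varepsilon$, a family $\mathcal S$ of subsets of $[n]$, and blackbox access to $f$. Suppose $f$ has scope $[n]$ and is computed by a monotone multilinear circuit of size $s$ whose scopes all lie in $\mathcal S$. Put $K_0=nqs|\mathcal S|/\varepsilon$. In time $K_0^{O(\log^3n)}$ the algorithm outputs a multilinear formula of size $K_0^{O(\log^2 n)}$, with real constants, whose polynomial $\hat f$ satisfies*
$$\Pr\big[\,\|f-\hat f\|_1\le\varepsilon\|f\|_1\,\big]\ge 0.99 .$$

**Corollary 2.3.** *Let $\mu$ be the distribution on $\Sigma^n$ induced by a context-free grammar in Chomsky normal form with $s$ nonnegatively weighted rules. From queries to the marginals of $\mu$ one can construct, in randomized time $(nqs/\varepsilon)^{O(\log^3n)}$, a sampler and an evaluator for a distribution within total variation distance $\varepsilon$ of $\mu$.*

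*Proof.* The usual parsing recurrence is a monotone circuit with $O(sn^3)$ gates whose scopes are intervals. Apply Theorem 2.2 with error $\varepsilon/n$. Generate symbols from left to right, with probabilities proportional to the positive parts of the prefix marginals of $\hat f$, or uniformly if these all vanish. For nonnegative vectors $a,b$, the total variation distance between their normalizations is at most $\|a-b\|_1/\|a\|_1$. Hence each position contributes at most $\varepsilon/n$. ■

The next theorem uses only queries to single coefficients, that is, membership queries. It also tolerates corrupted answers.

**Theorem 2.4.** *Let $f:\Sigma^n\to[0,1]$ be the coefficient function of a monotone multilinear circuit of size $s$. Given $s$, $\varepsilon$ and query access to any $F:\Sigma^n\to[0,1]$, a randomized algorithm outputs an oracle-free program $H$ such that, with probability at least $0.99$,*
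$$\mathbb E\,(H-f)^2\le \mathbb E\,(F-f)^2+\varepsilon$$
*under the uniform distribution. The times to construct and to evaluate $H$ are at most*

1. *$(nqs|\mathcal S|/\varepsilon)^{O(\log^3 n)}$, if a family $\mathcal S$ containing the scopes is given;*
2. *$\exp\big(O(\sqrt{n\log(ns/\varepsilon)}\,\log^2n)\big)$, if $q=2$ and nothing is known about the scopes.*

**Corollary 2.5.** *With membership queries, under the uniform distribution and to inverse polynomial error:*

1. *polynomial-size unambiguous grammars in Chomsky normal form are learnable on $\Sigma^n$ in quasipolynomial time;*
2. *polynomial-size read-once branching programs are learnable in time $2^{\tilde O(\sqrt n)}$.*

*Proof.* In each case a small monotone circuit counts the derivations or accepting paths of an input, and this count is 0 or 1. A variable that a path skips is accounted for by a factor $x_{i,0}+x_{i,1}$. Take $F=f$ and round $H$. ■

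**Why approximation is needed.** The following observation is essentially due to Hrubeš [Hru20]. Let $J$ denote the all-ones coefficient function on any scope. Then
$$\tfrac12\big[(J+a)(J+b)+(J-a)(J-b)\big]=J+ab .$$
Applying this gate by gate turns any real circuit of the above form computing $p$ into a monotone circuit computing $J+\lambda p$, for some small $\lambda>0$. The scopes do not change. An exact version of Theorem 2.2 would therefore reconstruct circuits with arbitrary signs, including general noncommutative circuits.

## 3 Basic Idea and Approach

**Testing gates instead of recovering them.** The algorithm of [GKL11] obtains blackboxes for the subformulas. In the worst case $f$ does not determine them, so we solve a weaker problem recursively. Given a *test* function that correlates with some gate, we find an explicit function that also correlates with the test. We call the explicit functions *features*.

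**Choosing a measure.** Regard $f$ as a probability distribution. If a gate is used with noticeable probability, its distribution is dominated pointwise by a multiple of the marginal of $f$ on its scope. With respect to a measure containing that marginal, every gate that matters has bounded density.

**One level of the recursion.** A test that correlates with a gate correlates with a product $g_1g_2$ across some partition. We view the test as a matrix across that partition and regress its columns on features from the recursion, until the residual is uncorrelated with every gate. We do the same for its rows. We may then replace $g_1$ and $g_2$ by their projections onto the features, and a good product of features can be found by linear algebra.

Projection does not increase norms. The accuracy required therefore worsens by only a fixed polynomial factor per level. Had it been squared at each of the $O(\log n)$ levels, the cost would be exponential.

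**Heavy tails.** Products of features can be huge on small sets, which would defeat sampling. We delete those sets from the regression. This only lowers the loss, and it barely affects the gates because they are bounded.

**Unknown scopes.** On a block of about $\sqrt n$ variables we can try all partitions. We choose them to work on average over the values of the other variables. This gives one small query set per block, and the errors of successive blocks merely add.

## 4 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

**Lemma 4.1 (Vector Hoeffding bound [Pin94]).** *The average of $N$ independent copies of a random vector of length at most $M$ is within $\eta$ of its mean, except with probability $2\exp(-N\eta^2/8M^2)$. The bound does not depend on the dimension.*

**Parameters.** Given an integer $K\ge\max(n,q,2s^2,10^4)$, set
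$$D=4\lceil\log_2n\rceil,\qquad \delta_\ell=K^{-1-4(D-\ell)},\qquad \gamma_\ell=\delta_\ell/K^5\qquad(0\le \ell\le D),$$
$$m=8/\gamma_0^2,\qquad \Lambda=(2m)^{D+3},\qquad \eta=1/\Lambda,\qquad N=\Lambda^{13}.$$
Thus $m=K^{O(D)}$ and $N=K^{O(D^2)}$. Small errors will be bounded in terms of
$$\xi:=K\sqrt{m\eta}\le\gamma_0/100 .$$

**Reference measures.** Fix $T\subseteq[n]$ and a family $\mathcal T$ of nonempty subsets of $T$, with $T\in\mathcal T$. A **split** of $S\in\mathcal T$ is a pair $(A,B)$ of disjoint members of $\mathcal T$ with union $S$. Each $S\in\mathcal T$ carries a strictly positive probability measure $\omega_S$ on $\Sigma^S$, which we can sample and evaluate. We require
$$\omega_{\{i\}}(a)\ge1/K,\qquad \omega_A\otimes\omega_B\le K\omega_S\ \text{ for every split}.\tag{1}$$

A **test** on $S$ is a vector-valued function $r$ on $\Sigma^S$. For a real function $u$ on $\Sigma^S$, put
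$$\|r\|^2=\mathbb E_{\omega_S}|r|^2,\qquad \langle r,u\rangle=\mathbb E_{\omega_S}[u\,r].$$
The function $u$ represents the polynomial $u\,\omega_S$. Multiplication of polynomials across a split then becomes
$$(a*b)(y,z)=a(y)\,b(z)\,\frac{\omega_A(y)\,\omega_B(z)}{\omega_S(y,z)} .$$
We have $\langle r,a*b\rangle=\mathbb E_{\omega_A\otimes\omega_B}[a\,b\,r]$. By (1), the linear map $a\otimes b\mapsto a*b$ increases $L^2$ norms by a factor of at most $\sqrt K$, and sup norms by a factor of at most $K$.

**Regression.** Let $u_1,\dots,u_k$ be functions of norm at most 1, with $k\le m$. Let $E$ be the set where some $|u_j|$ exceeds $\Lambda$. Define
$$\bar u=1_{E^c}\,(u_1,\dots,u_k)^\top,\qquad G=\mathbb E[\bar u\bar u^\top],$$
$$Pg=\bar u^\top(I+G)^{-1}\mathbb E[\bar u g],\qquad Qg=1_{E^c}\,g-Pg .$$
These operators act on tests coordinatewise. The **loss** of a test $r$ is
$$\min_C\ \|1_{E^c}r-C^\top\bar u\|^2+|C|^2 .$$

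**Lemma 4.2.**

1. *$\omega_S(E)\le m\eta^2$. The operators $P,Q$ are self-adjoint, with spectra in $[0,1]$.*
2. *$Pg=a^\top\bar u$ for a vector $a$ with $a^\top(I+G)a\le\|g\|^2$.*
3. *The loss is attained at $C=(I+G)^{-1}\mathbb E[\bar ur^\top]$. The residual there is $Qr$, and $|C|\le\|r\|$.*
4. *Appending a function $u$ with $\|u\|\le1$ lowers the loss by at least $|\langle Qr,u\rangle|^2/2$.*

The proof is in Appendix A.

## 5 Reconstructing Monotone Multilinear Circuits

### 5.1 Structural Properties

For a family $\mathcal S$, let $\mathcal S^-$ consist of the nonempty sets $X\setminus X'$ with $X\in\mathcal S$ and $X'\in\mathcal S\cup\{\emptyset\}$. The next two lemmas are proved in Appendix A.

**Lemma 5.1 (Balancing).** *Let $p$ have a monotone circuit of size $s$ with scopes in $\mathcal S$. Then $p$ belongs to a collection of at most $4s^2$ nonnegative polynomials, called nodes, with scopes in $\mathcal S^-$ and heights in $\{0,\dots,D\}$. Every node whose scope is not a singleton is a nonnegative combination of products of two nodes of smaller height.*

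**Lemma 5.2 (Bounded gates).** *Suppose in addition that $p$ has scope $T$, that $\mathcal S^-\subseteq\mathcal T$, and that $p_S\le\omega_S$ for all $S\in\mathcal T$. Then there are finite sets $\mathcal G_\ell(S)$ of functions $\Sigma^S\to[0,K]$ with the following properties.*

1. *If $|S|>1$, then $\mathcal G_0(S)$ is empty. For $\ell\geq1$, each $g\in\mathcal G_\ell(S)$ is a nonnegative combination, of total weight at most 1, of functions $g_1*g_2$. Here $g_1\in\mathcal G_{\ell-1}(A)$, $g_2\in\mathcal G_{\ell-1}(B)$, and $(A,B)$ ranges over splits of $S$ with $A,B\in\mathcal S^-$.*
2. *Some $g\in\mathcal G_D(T)$ satisfies $\|p/\omega_T-g\|\le2s/\sqrt K$.*

### 5.2 Regression Against Hidden Gates

To serve both theorems, we let the input depend on a **context** $w$, drawn uniformly from a set of size at most $q^n$. For Theorem 2.2 there is only one context.

Tests, features and numerical coefficients may depend on $w$, which we suppress in the notation. The measures, sample points, chosen splits and list lengths are common to all contexts. Define
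$$\operatorname{score}(r,u)=\mathbb E_w|\langle r,u\rangle| .$$
To *estimate* an expectation is to average over $N$ fresh samples. To estimate a score we use $N$ fresh points and then $N$ fresh contexts. Hats denote estimates.

**Procedure** $\texttt{REGRESS}_\ell(S,r)$

**Step 1.** Start with an empty list of features.

**Step 2** (*Fit*). For the current list, estimate $G$ and $Z=\mathbb E[\bar ur^\top]$. Put
$$\hat C=(I+\hat G)^{-1}\hat Z,\qquad e=1_{E^c}r-\hat C^\top\bar u .$$

**Step 3** (*Extend*). Let $u\leftarrow\texttt{CORRELATE}_\ell(S,e)$. If the estimate of $\operatorname{score}(e,u)$ is below $3\gamma_\ell/4$, return the list and the **prediction** $\hat C^\top\bar u$. Otherwise append $u$ and go to Step 2. Abort if the list would exceed length $m$.

**Procedure** $\texttt{CORRELATE}_\ell(S,r)$

**Step 1** (*Base cases*). If $|S|=1$, return, in each context, the function $u=1_a/\sqrt{\omega_S(a)}$ that maximizes $|\langle r,u\rangle|$ over $a\in\Sigma$. Otherwise, if $\ell=0$ or $S$ has no split, return $0$.

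**Step 2** (*Rows and columns*). For each split $(A,B)$, draw $z_1,\dots,z_N\sim\omega_B$ and define
$$r^A(y)=\frac{1}{3\sqrt{KN}}\big(r(y,z_1),\dots,r(y,z_N)\big).$$
Define $r^B$ symmetrically. Run $\texttt{REGRESS}_{\ell-1}$ on $(A,r^A)$ and on $(B,r^B)$. Let $\bar u$ and $\bar v$ be the resulting truncated lists.

**Step 3** (*Combine*). For each split, estimate the Gram matrices $G_A,G_B$ of these lists. Sampling from $\omega_A\otimes\omega_B$, also estimate the linear map
$$\Gamma a=\sum_{j,k}a_{jk}\langle r,\bar u_j*\bar v_k\rangle .$$
Put $W=(I+\hat G_A)\otimes(I+\hat G_B)$. By power iteration, find $a$ with $a^\top Wa\le1$ for which $|\hat\Gamma a|$ is at least half its maximum on this ellipsoid. The **candidate** of the split is
$$u=(2K)^{-1/2}\sum_{j,k}a_{jk}\,\bar u_j*\bar v_k .\tag{2}$$

**Step 4** (*Select*). Return the candidate with the largest estimated score against $r$.

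**Theorem 5.3.** *Suppose that in each context $p$ satisfies the hypotheses of Lemma 5.2, for one family $\mathcal S$ of at most $s$ sets common to all contexts. Put $\rho=p/\omega_T$, and let $r$ be any test with values in $[0,1]$. With probability at least $1-2^{-K}$, the prediction $h$ of $\texttt{REGRESS}_D(T,r)$ satisfies*
$$\mathbb E_w\|h-\rho\|^2\le\mathbb E_w\|r-\rho\|^2+5s/\sqrt K .$$
*On the same event, every feature has norm at most 1, every vector $a$ in (2) has $|a|\le1$, and every $\hat C$ has $|\hat C|\le2$.*

Appendix B contains the proof. The procedures use $\mathcal T$ but never $\mathcal S$.

The **record** of a run consists of the selected splits, the list lengths and the sample points of the calls that contribute to its output. Rejected candidates are left out.

**Lemma 5.4 (Cost).** *A run takes $|\mathcal T|^{O(D)}K^{O(D^3)}$ operations, evaluations of $r$ and calls to the measures. Its record determines a set $Y\subseteq\Sigma^T$ of size $K^{O(D^3)}$. In any context, $h$ can be evaluated anywhere in $K^{O(D^3)}$ steps from the record, the measures and the values of $r$ on $Y$.*

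*Proof.* The record has $m^{O(D)}$ calls. Replaying a call in a given context evaluates its test at $O(N)$ recorded points, or at the $q$ symbols in the base case.

A test $j$ levels below the root has at most $N^j$ coordinates. One evaluation of it reads the root test at $N^j$ points or fewer, obtained by appending recorded samples to its argument. None of these locations depends on the context, and we let $Y$ be the set of all of them. Features are evaluated from (2) without reading any test. So replay and evaluation cost $N^{O(D)}=K^{O(D^3)}$.

A full run has $(m|\mathcal T|)^{O(D)}$ calls. Each score estimate replays the relevant partial record in $N$ contexts. ■

### 5.3 The Reconstruction Algorithm

We now prove Theorem 2.2. One query gives $\|f\|_1$, so assume $\|f\|_1=1$. Put $K=\lceil10K_0\rceil^8$, $T=[n]$ and $\mathcal T=\mathcal S^-$.

**Step 1** (*Measures*). By induction on $|S|$, put $\omega_S=\frac12f_S+\frac12\nu_S$. Here $\nu_S$ is the equally weighted average of the uniform measure and the measures $\omega_A\otimes\omega_B$ for all splits of $S$.

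**Step 2** (*Regression*). Run $\texttt{REGRESS}_D(T,r)$ with $r=f/(2\omega_T)$.

**Step 3** (*Output*). Associate a formula $\phi_u$ with each feature $u$. On a singleton scope, $\phi_u=u\,\omega_S$, which is a multiple of one variable. For the feature (2), put
$$\phi_u=(2K)^{-1/2}\sum_{j,k}a_{jk}\,\phi_{u_j}\phi_{v_k}.$$
Output $\hat f=2\sum_j\hat C_j\phi_{u_j}$, where the sum is over the final list.

*Proof of Theorem 2.2.* The measures satisfy (1). They can be evaluated by dynamic programming over $\mathcal T$. They can be sampled by choosing a mixture component and drawing from marginals of $f$ one coordinate at a time. Lemma 5.4 therefore gives the running time. The output is multilinear and has size $m^{O(D)}=K^{O(D^2)}$.

Apply Theorem 5.3 to $p=f/2$, with the family of scopes that the circuit actually uses. Here $\rho=r$, so
$$\|f-2h\,\omega_T\|_1\le2\|r-h\|\le2\sqrt{5s}\,K^{-1/4}\le\varepsilon/2 .$$

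The output differs from $2h\,\omega_T$ only because it omits the truncations. Let $\theta_\ell$ be the largest value of $\|\phi_{u_j}-\bar u_j\omega_S\|_1$ over lists at level $\ell$.

By Cauchy–Schwarz, truncating a feature changes its polynomial by at most $\sqrt{\omega_S(E)}\le\eta\sqrt m$ in $\ell_1$. We also have $\|\bar u_j\omega_S\|_1\le1$. So if $\theta_{\ell-1}\le1$, each product in (2) has error at most $3\theta_{\ell-1}$. Since $\sum|a_{jk}|\le m$ and $3\le\sqrt{2K}$,
$$\theta_0\le\eta\sqrt m,\qquad\theta_\ell\le m\,\theta_{\ell-1}+\eta\sqrt m .$$
Hence $\theta_\ell\le(2m)^\ell\eta\sqrt m\le 1$ for all $\ell\le D$. Finally $\sum_j|\hat C_j|\le2\sqrt m$, so
$$\|\hat f-2h\,\omega_T\|_1\le2(2m)^{D+1}\eta\le\varepsilon/2 .\qquad■$$

### 5.4 Learning Without the Scopes

*Proof of Theorem 2.4.* All reference measures are now uniform, so (1) holds and they require no queries.

For part 1, use $K$, $T$ and $\mathcal T$ from Section 5.3, with $r=F$ and $p=f\,\omega_T$. Since $f\le1$, we have $p_S\le\omega_S$. Theorem 5.3 and Lemma 5.4 give the result.

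For part 2, put $K=\lceil20ns/\varepsilon\rceil^8$ and $t=\lceil\sqrt{n\log K}\,\log n\rceil$. If $t\ge n$, tabulate $F$. Otherwise partition $[n]$ into blocks $T_1,\dots,T_k$ of size at most $t$, with $k=\lceil n/t\rceil$. We construct functions $F_0=F,F_1,\dots,F_k$ with values in $[0,1]$.

At stage $b$, let $T=T_b$ and let $\mathcal T$ consist of *all* nonempty subsets of $T$. A context $w$ is an assignment to the coordinates outside $T$. Run $\texttt{REGRESS}_D(T,r)$ with $r=F_{b-1}(\cdot,w)$. Define $F_b(\cdot,w)$ to be the prediction in context $w$, clipped to $[0,1]$.

Substituting $w$ into the hidden circuit gives a monotone circuit of size at most $s$ for $f(\cdot,w)$. Gates whose scopes miss $T$ become constants and are absorbed into weights. The remaining scopes are the nonempty intersections of the old scopes with $T$, and these do not depend on $w$. So Theorem 5.3 applies with $p=f(\cdot,w)\,\omega_T$. Clipping cannot increase the distance to $f$, and therefore
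$$\mathbb E(F_b-f)^2\le\mathbb E(F_{b-1}-f)^2+\varepsilon/n .$$
Thus $H=F_k$ has the claimed error, except with probability $n2^{-K}$.

Let $Y_b$ be the set given by Lemma 5.4 at stage $b$, and let $R=K^{O(D^3)}$ bound both its size and the replay time. To evaluate $F_b(x)$, we need $F_{b-1}$ only at the points obtained from $x$ by replacing block $b$ with an element of $Y_b$. By induction, evaluating $F_b$ costs $R^{O(b)}$. Moreover $F_k$ reads $F$ only on the fixed grid $Y_1\times\dots\times Y_k$. The program $H$ stores these values together with the $k$ records.

The total time is
$$2^{O(tD)}R^{O(k)}=\exp\Big(O\big(t\log n+\tfrac nt\log^3n\log K\big)\Big),$$
which is the stated bound. ■

## A Proofs for Sections 4 and 5.1

### A.1 Proof of Lemma 4.2

The bound on $\omega_S(E)$ follows from Chebyshev's inequality and a union bound.

The nonzero eigenvalues of $P$ are $\lambda/(1+\lambda)$, where $\lambda$ runs over the nonzero eigenvalues of $G$. The range of $P$ consists of functions supported on $E^c$. This proves part 1.

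For part 2, take $a=(I+G)^{-1}\mathbb E[\bar ug]$. Then $a^\top(I+G)a=\langle g,Pg\rangle\le\|g\|^2$.

Part 3 follows from the normal equations and comparison with $C=0$.

For part 4, put $c=\langle Qr,u\rangle$. Keep the old coefficients and give $u$ the coefficient $c/2$. On the old domain $E^c$, the objective changes by at most
$$-|c|^2+|c|^2/4+|c|^2/4=-|c|^2/2 .$$
Enlarging $E$ then only removes nonnegative terms. ■

### A.2 Proof of Lemma 5.1

Write $X_v$ and $p_v$ for the scope and the polynomial of a gate $v$. A *parse tree* selects one input at each sum gate it reaches and both inputs at each product gate.

Let $p_{v:o}$ be the weighted sum of the parse trees rooted at $v$ that reach the gate $o$, with the subtree at $o$ replaced by 1. It has scope $X_v\setminus X_o$, and it is a nonnegative constant if that set is empty. We denote the inputs of a product gate $t$ by $t_1,t_2$.

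Suppose $|X_v|=k\ge2$. Every parse tree at $v$ contains exactly one product gate $t$ with $|X_t|>k/2\ge|X_{t_1}|,|X_{t_2}|$. Hence
$$p_v=\sum_t p_{v:t}\cdot(p_{t_1}\,p_{t_2}).\tag{3}$$
All three factors have scopes of size at most $k/2$.

Suppose $|X_v\setminus X_o|=k\ge2$. Every path from $v$ to $o$ contains exactly one product gate $t$, with input $t_1$ on the path, such that $|X_t\setminus X_o|>k/2\ge|X_{t_1}\setminus X_o|$. Hence
$$p_{v:o}=\sum_t p_{v:t}\cdot(p_{t_1:o}\,p_{t_2}).\tag{4}$$
The first two factors have scopes of size at most $k/2$, and the third has scope of size at most $k$.

Take as nodes all $p_v$, all $p_{v:o}$ and the bracketed products, omitting those with empty scope. There are at most $2s+2s^2\le 4s^2$ of them. The bracketed products have scopes $X_t$ and $X_t\setminus X_o$, so all scopes lie in $\mathcal S^-$.

Absorb constant factors into the weights. If only one factor of a product remains, substitute that factor's own expansion.

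Give height 0 to nodes with singleton scope. By induction, (3) has height at most $4\lfloor\log_2k\rfloor-2$, and (4) has height at most $4\lfloor\log_2k\rfloor$. ■

### A.3 Proof of Lemma 5.2

If $p=0$, take $g=0$. Otherwise discard zero nodes and rescale each node $\sigma$ to a probability distribution $\mu_\sigma$. Each expansion becomes a convex combination. This defines a random top-down derivation whose output has law $p/\|p\|_1$.

A node occurs at most once in a derivation, because the scopes in a derivation are distinct. Given that a node $\sigma$ with scope $S$ occurs, the coordinates in $S$ have law $\mu_\sigma$. Put $\pi_\sigma=\|p\|_1\Pr[\sigma\text{ occurs}]$. Then
$$\pi_\sigma\mu_\sigma\le p_S\le\omega_S .$$

Replace each node with $\pi_\sigma<1/K$ by zero, and recompute the other nodes with unchanged weights. The new values satisfy $0\le\mu'_\sigma\le\mu_\sigma$ and $\mu'_\sigma\le K\omega_S$.

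Let $\mathcal G_\ell(S)$ consist of the functions $\mu'_\sigma/\omega_S$, for nodes $\sigma$ with scope $S$ and height at most $\ell$. Also put
$$g=\|p\|_1\,\mu'_{\rm root}/\omega_T$$
into $\mathcal G_D(T)$. Since $\|p\|_1\le1$, part 1 holds.

The mass lost at the root is at most the sum of $\pi_\sigma$ over the deleted nodes, which is at most $4s^2/K$. So $p/\omega_T-g$ takes values in $[0,1]$ and has mean at most $4s^2/K$. This gives part 2. ■

## B Proof of Theorem 5.3

Apply Lemma 5.2 in each context. Call a split *true* if both its parts lie in $\mathcal S^-$. The true splits do not depend on the context, and each set has at most $s(s+1)\le K$ of them. For a test $r$ on $S$, define
$$\operatorname{val}_\ell(r)=\mathbb E_w\max_{g\in\mathcal G_\ell(S)}|\langle r,g\rangle| ,$$
where the maximum over an empty set is 0.

### B.1 Accuracy of the estimates

Call a run *accurate* if every empirical average is within $\eta$ of its expectation, in every context. We include the averages
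$$\frac1N\sum_j r(y,z_j)\cdot r(y',z_j)\tag{5}$$
for all pairs $y,y'$ in Step 2 of $\texttt{CORRELATE}$, and their analogues for $B$. These appear only in the analysis. In an accurate run, scores are estimated to within $2\eta$.

**Lemma B.1.** *As long as all earlier estimates are accurate, the following hold in every context.*

1. *Inputs to $\texttt{REGRESS}$ have norm at most 1. Inputs to $\texttt{CORRELATE}$ have norm at most 2.*
2. *$|\hat C|\le2$ and $\|e-Qr\|\le2\eta\sqrt m\le\xi/K$.*
3. *In (2), $|a|\le1$. Every candidate and feature has norm at most 1 and is pointwise at most $\Lambda^3$ in absolute value.*
4. *Every test is pointwise at most $\Lambda^2$ in length.*

*Proof.* We argue by induction along the run.

With $C$ as in Lemma 4.2,
$$\hat C-C=(I+\hat G)^{-1}\big((\hat Z-Z)+(G-\hat G)C\big).$$
The matrix $\hat G$ is positive semidefinite and $|C|\le1$. So $|\hat C-C|\le2\eta$. Since $\mathbb E|\bar u|^2\le m$, part 2 follows, and $\|e\|\le2$.

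If $\|r\|\le2$, then (1) and the accuracy of (5) give $\|r^A\|^2\le(4K+\eta)/9K\le1$. The same holds for $r^B$. This proves part 1.

Put $W_0=(I+G_A)\otimes(I+G_B)$. In the positive semidefinite order,
$$I\preceq W,\qquad\tfrac12W_0\preceq W\preceq2W_0.\tag{6}$$
Hence $|a|\le1$ and $\|\sum a_{jk}\bar u_j\otimes\bar v_k\|^2\le a^\top W_0a\le2$. So the candidate has norm at most 1. It is pointwise at most $\sqrt K\,m\Lambda^2\le\Lambda^3$. Base-case features have norm at most 1 and are at most $\sqrt K$ by (1). This proves part 3.

Passing from $r$ to $r^A$ does not increase the sup norm. Passing from $r$ to $e$ adds at most $2\sqrt m\Lambda$. Every test is therefore bounded by $1+2(D+1)\sqrt m\Lambda\le\Lambda^2$. ■

Until the first inaccurate estimate, every integrand thus has length at most $\Lambda^5$, and it is determined before its sample is drawn. By Lemma 4.1, each average fails with probability at most $2e^{-\Lambda/8}$.

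Counting all calls, contexts and pairs $y,y'$, the number of averages is at most $(m2^n)^{O(D)}q^{3n}\le e^{\Lambda/16}$. So the run is accurate with probability at least $1-2^{-K}$. Assume this from now on. Lemma B.1 then gives the last sentence of Theorem 5.3.

### B.2 The induction

**Lemma B.2.** *At every level $\ell$:*

* *(C) If $\operatorname{val}_\ell(r)\ge\delta_\ell$, then $\texttt{CORRELATE}_\ell(S,r)$ returns a feature of score at least $\gamma_\ell$.*
* *(R) $\texttt{REGRESS}_\ell(S,r)$ does not abort, and its final list satisfies $\operatorname{val}_\ell(Qr)\le2\delta_\ell$.*

*Proof.* **(C) implies (R) at the same level.** Whenever $u$ is appended,
$$\operatorname{score}(Qr,u)\ge3\gamma_\ell/4-2\eta-\xi\ge\gamma_\ell/2 .$$
By Lemma 4.2(4) and Jensen's inequality, the loss, averaged over contexts, falls by at least $\gamma_\ell^2/8\ge1/m$. It starts at most 1, so at most $m$ features are appended.

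When the loop stops, $\operatorname{score}(e,u)<3\gamma_\ell/4+2\eta<\gamma_\ell$. By (C), $\operatorname{val}_\ell(e)<\delta_\ell$. Gates have norm at most $K$, so Lemma B.1(2) gives
$$\operatorname{val}_\ell(Qr)\le\delta_\ell+\xi\le2\delta_\ell .$$

**(C) in the base cases.** If $|S|=1$, the $q$ functions considered form an orthonormal basis. So in each context, $|\langle r,g\rangle|\le K\sqrt q\,|\langle r,u\rangle|$ for every gate $g$, which suffices. In the other base cases $\operatorname{val}_\ell(r)=0$.

**(R) at level $\ell-1$ implies (C) at level $\ell$.** Suppose $\operatorname{val}_\ell(r)\ge\delta_\ell$. By Lemma 5.2(1) and averaging, some true split $(A,B)$ satisfies
$$\mathbb E_w\max_{g_1,g_2}|\langle r,g_1*g_2\rangle|\ge\delta_\ell/K,\tag{7}$$
where $g_1\in\mathcal G_{\ell-1}(A)$ and $g_2\in\mathcal G_{\ell-1}(B)$. We show that the candidate of this split has score at least $2\gamma_\ell$. The selected candidate then has score at least $2\gamma_\ell-4\eta\ge\gamma_\ell$.

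Fix a context. For functions $\alpha$ on $\Sigma^A$ and $\beta$ on $\Sigma^B$, Cauchy–Schwarz and the accuracy of (5) give
$$|\langle r,\alpha*\beta\rangle|^2\le\|\beta\|^2\,\mathbb E_z\big|\mathbb E_y[\alpha(y)r(y,z)]\big|^2\le\|\beta\|^2\big(9K|\langle r^A,\alpha\rangle|^2+\eta\|\alpha\|^2\big).\tag{8}$$
The symmetric inequality holds with $r^B$.

Let $P_A,Q_A,E_A$ belong to the list returned for $A$, and put
$$\tau_A=\max_{g_1}|\langle Q_Ar^A,g_1\rangle| .$$
Define the same objects for $B$. By (R), both $\mathbb E_w\tau_A$ and $\mathbb E_w\tau_B$ are at most $2\delta_{\ell-1}$.

We have $g_1-P_Ag_1=Q_Ag_1+1_{E_A}g_1$. Since $g_1\le K$ pointwise, $\|1_{E_A}g_1\|\le K\eta\sqrt m\le\xi$. As $Q_A$ is self-adjoint,
$$|\langle r^A,g_1-P_Ag_1\rangle|\le\tau_A+\xi .$$
Now expand
$$g_1*g_2=P_Ag_1*P_Bg_2+(g_1-P_Ag_1)*g_2+P_Ag_1*(g_2-P_Bg_2).$$
Every factor here has norm at most $K$. Apply (8) to the second term and its symmetric version to the third. Using $K\sqrt\eta\le\xi$, we get
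$$|\langle r,P_Ag_1*P_Bg_2\rangle|\ge|\langle r,g_1*g_2\rangle|-3K^{3/2}(\tau_A+\tau_B+4\xi).\tag{9}$$

By Lemma 4.2(2), the left side of (9) equals $|\Gamma a^*|$ for a vector $a^*=a_1\otimes a_2$ with $a^{*\top}W_0a^*\le K^4$. By (6), the vector $a^*/(\sqrt2K^2)$ is feasible in Step 3. On feasible vectors, $\Gamma$ and $\hat\Gamma$ differ by at most $\eta$. Therefore the candidate $u$ satisfies
$$|\langle r,u\rangle|=\frac{|\Gamma a|}{\sqrt{2K}}\ge\frac{|\Gamma a^*|}{4K^{5/2}}-\eta\ge K^{-3}\,|\langle r,P_Ag_1*P_Bg_2\rangle|-\eta .\tag{10}$$

Inequalities (9) and (10) hold for every pair $g_1,g_2$. The error term in (9) has mean at most
$$18K^{3/2}\delta_{\ell-1}\le K^2\delta_{\ell-1}=\delta_\ell/K^2 .$$
Maximize over the pair, average over $w$, and use (7). This gives
$$\operatorname{score}(r,u)\ge K^{-3}\Big(\frac{\delta_\ell}{K}-\frac{\delta_\ell}{K^2}\Big)-\eta\ge2\gamma_\ell .\qquad■$$

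### B.3 Conclusion

Consider the root call. By (R) and Lemma 5.2(2),
$$\mathbb E_w|\langle Qr,\rho\rangle|\le2/K+2s/\sqrt K .$$
Since $Q$ is self-adjoint with spectrum in $[0,1]$, we have $\|Qr\|^2\le\langle Qr,r\rangle$. So in each context
$$\|r-Qr-\rho\|^2=\|r-\rho\|^2-2\langle Qr,r\rangle+\|Qr\|^2+2\langle Qr,\rho\rangle\le\|r-\rho\|^2+2\langle Qr,\rho\rangle .$$

Finally, $r-Qr=Pr+1_Er$. By Lemma B.1(2) and Lemma 4.2(1), this function is within $3\eta\sqrt m\le1/K$ of $h$ in norm. As $\|r-Qr-\rho\|\le2$, replacing $r-Qr$ by $h$ adds at most $5/K$ to the squared distance. Altogether,
$$\mathbb E_w\|h-\rho\|^2\le\mathbb E_w\|r-\rho\|^2+\frac{4s}{\sqrt K}+\frac9K\le\mathbb E_w\|r-\rho\|^2+\frac{5s}{\sqrt K}.\qquad■$$
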